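\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Bdet}{B_s^{\rm ref,det}}
\newcommand{\Brand}{B_s^{\rm ref,rand}}
\title{One Sketch and One Query for Correctable Visual Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that continues a visual scene must compress its candidate states before
it learns which of them a later view will reject. Zhang, Tian, Wang and Song
determined the bits required, for sparse and for dense archives of vector states.
We give a shorter, self-contained proof of their full theorem. For the upper
bounds, actions change only a finite label attached to each candidate, so one
static sketch serves for every action sequence. For the lower bounds, one query
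turns any correct memory into a halfspace test inside a grid cell. Applying this
test to base-four digits gives the sparse law, and applying it to points on a
paraboloid gives the dense law.
\end{abstract}

\section{Introduction}
A ball rolls under a sofa, and the images seen so far allow several resting
places. Known actions move all of these candidates. A later view eliminates some,
and the frames generated next should fit those that remain. If the old images are
gone by then, whatever distinguishes the survivors must already be in memory.

Zhang, Tian, Wang and Song~\cite{ztws} measure this requirement in bits. Their
main theorem says that a sparse archive pays for the location of each candidate,
whereas a dense archive pays for a convex shape in each small region. It covers
randomized encoders and unlimited copying, reflection and erasure of coordinates.

Two things lengthen their proof. First, the stored geometry is rewritten after
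every action. Copying a coordinate distorts distances, so the encoder carries a
family of weighted distance profiles and must be shown to update them exactly.
Second, the converse treats four families of hard histories with three families of
renderers, and each renderer needs its own excess calculation.

Both can be avoided. At the scale of a grid cell, an arbitrarily long action
sequence acts in one of boundedly many ways. We record which way and leave the
geometry in the coordinates in which it arrived. In the converse, every hidden bit
can be read by asking whether a cell has a candidate beyond a hyperplane, so the
continuation model needs to be analyzed only once.

The proof has two components:
\begin{itemize}
\item One encoder, built from a single unweighted sketch, attains both upper
bounds. Its readout runs the oracle on any archive that fits the stored sketches.
\item One reduction, with a single one-pixel renderer formula, yields both
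randomized lower bounds.
\end{itemize}

\section{Related Work}
\noindent\textbf{Memory for correction.}
The model and theorem are due to Zhang et al.~\cite{ztws}, whose proof is the only
earlier one we know. We keep several of its ideas: grids that coarsen with each
expansion, rounded squared distances counted by concavity along rows, zooming onto
separated digits, and reading a support value from the oracle's midpoint. We prove
everything we use. Table~\ref{tab:compare} lists what changes.

\smallskip\noindent\textbf{Convex summaries.}
Exterior nearest-point probes go back to Dudley~\cite{dudley} and Bronshteyn and
Ivanov~\cite{bi}, and underlie the kernel constructions of~\cite{chan,yapv}.
Agarwal et al.~\cite{merge} study summaries that can be merged, including kernels
in a common reference frame. Recording a transformation instead of applying it is
the familiar lazy-update device. Here it costs only a constant factor because few
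transformations can occur in a cell.

\smallskip\noindent\textbf{Information bounds.}
Like~\cite{ztws}, we reduce from augmented indexing~\cite{mnsw,bjkk}. Encoding bits
by the presence of points in convex position, with the receiver appending a point
of its own, is standard in geometric streaming; see, for example,~\cite{cgw}.

\section{The Continuation Model}
\label{sec:model}
We recall the definitions of~\cite{ztws}. Unmarked norms are Euclidean.

\subsection{Archives, actions, and queries}
States lie in $X=[0,1]^d$. The archive starts empty and evolves by
$V_t=A_t(V_{t-1})\cup O_t$, where the inserted sets satisfy $\sum_t|O_t|\le n$. Up
to $H$ of the actions are \emph{clipped expansions}
\[
x\mapsto[2x-b],\qquad b\in\{0,1\}^d,
\]
with $[\cdot]$ the coordinatewise projection onto $[0,1]$. All others are
\emph{coordinate assignments}, in which every output coordinate is some $x_k$, some
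$1-x_k$, $0$ or $1$. The identity is an assignment.

A query to the current archive $V$ consists of a closed set $C\subseteq X$ meeting
$V$ and finitely many renderers $G_j:X\to[0,1]^{P_j}$. Each pixel $g$ of each
renderer is $J$-Lipschitz. If $1<s\le2$, it also obeys $\|\nabla g\|\le J$ and
$\|\nabla g(x)-\nabla g(y)\|\le M\|x-y\|^{s-1}$. The answer is a state $y\in C$.
Its radius, the oracle radius and its excess are
\begin{equation}
\rho(V,y)=\max_{x\in V\cap C}\max_j\frac{\|G_j(x)-G_j(y)\|}{\sqrt{P_j}},\qquad
r_C=\min_{y\in C}\rho(V,y),\qquad
\mathcal E^C(V,y)=\rho(V,y)^2-r_C^2 .
\end{equation}
We call the query \emph{admissible} if $r_C\le\sigma$ and $C$ is
\emph{$\gamma$-stable}: whenever $x\in V$, $x'\in X$ and $\|x-x'\|<\gamma$, either
both points belong to $C$ or neither does.

\subsection{What an encoder must guarantee}
An encoder holds a $B$-bit state after every step. Updates and readouts may use
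this state, the fixed parameters, the current input and the action clock, which
counts the steps and expansions so far. Computation is unrestricted. Let $\Bdet$ be
the least $B$ that ensures excess at most $\delta$ for every admissible query at
every prefix. Let $\Brand$ be the least $B$ that ensures expected excess at most
$\delta$ for every history and admissible query chosen independently of the coins.
Clearly $\Brand\le\Bdet$. Our lower bounds allow public coins.

\section{Bits Needed for Correction}
\subsection{The sparse and dense laws}
Set
\[
q=\delta/\sigma,\qquad N=2^{dH}\gamma^{-d},\qquad
W_d=\max\{1,(\gamma/q)^{(d-1)/2}\},\qquad \Psi(K,n)=n\log_2(1+K/n).
\]
Constants hidden by $\lesssim$ and $\asymp$ depend only on $d,s,J,M$.

\begin{theorem}[Vector correction memory; {\cite[Theorem~1]{ztws}}]
\label{thm:main}
Given $d\ge2$, $1\le s\le2$ and $J,M>0$, there are $\sigma_0,c,C_0>0$ such that the
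following hold for all $H\ge0$, $0<\sigma\le\sigma_0$, $0<\delta\le c\sigma^2$ and
$0<\gamma\le c\sigma$. If $3\le n\le cN$, then
\begin{equation}
\Brand\asymp\Bdet\asymp\Psi\bigl(2^{dH}\max\{\gamma^{-1},q^{-1}\}^d,\,n\bigr).
\label{eq:sparse}
\end{equation}
If $s>1$ and $\gamma\le cq^{1/s}$, then for every $n\ge1$,
\begin{equation}
\Bdet\lesssim\Psi(N,n)+\min\{n,N\}W_d,
\label{eq:upper}
\end{equation}
and for $n\ge C_0NW_d$,
\begin{equation}
\Brand\asymp\Bdet\asymp NW_d.
\label{eq:dense}
\end{equation}
\end{theorem}

By the definitions in Sec.~\ref{sec:model}, these bounds cover every prefix and any
number of assignments. The range of Eq.~\eqref{eq:sparse} contains the range
$2(2^d+1)\le n\le cN$ stated in~\cite{ztws}.

\subsection{A code in which actions move only labels}
Write each inserted point as $\kappa(u)$, where the \emph{chart} $\kappa$ maps the
unit cube onto a small grid cell and $u$ is the point's \emph{offset}. An action
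$A$ replaces $\kappa$ by $A\circ\kappa$ and leaves $u$ alone. On a grid of side
$1/L$, every coordinate of every resulting chart has the form
\begin{equation}
u\longmapsto\frac{i+\epsilon u_k}{L},\qquad
i\in\{0,\ldots,L\},\quad\epsilon\in\{-1,0,1\},\quad k\in\{1,\ldots,d\}.
\label{eq:chart}
\end{equation}
Charts therefore outnumber cells by only a constant factor. The encoder stores one
sketch of the offsets for each chart in use and merges sketches when their charts
coincide. The sketch has to support unions and nothing else. Supplement
Sec.~\ref{app:upper} gives the proof.

\subsection{Why one query reads every bit}
Expansions magnify a chosen cell, and a stable correction keeps that cell together
with one face of $X$. We render an affine function on the cell and a ramp of height
$\sigma$ on the face. The best output is the midpoint of the surviving intensities,
and missing it by $e$ costs at least $\sigma e$. A correct memory thus reveals the
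positive part of the affine function's maximum to within $O(q)$. A constant
function tests occupancy, a coordinate function reads a fine digit, and a tangent
plane detects one point of a paraboloid. Supplement Sec.~\ref{app:lower} gives the
proof.

\begin{table}[t]
\centering\small
\caption{\textbf{What each proof has to construct.}}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}\toprule
Step & Zhang et al.~\cite[Secs.~B--C]{ztws} & This paper\\\midrule
Geometry & Profile banks indexed by $\binom{2d}{d}$ weights & One unweighted sketch\\
Actions & Pullback identities, closure of the banks & Relabeling\\
Readout & Decoded pool, hull projection, mixtures & Oracle of any fitting archive\\
Sparse upper bound & A second code & The same code\\
Hard histories & Four families & Two families\\
Hard renderers & Three families & One family\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
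The vector memory laws follow from a mergeable sketch, a finite set of charts and a
halfspace test. Our argument concerns bit counts; we have not optimized the
dependence on $d$ or the readout time. The scalar law and the witness-based
decisions of~\cite{ztws} are separate results and are not treated here.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Supplementary Material\end{center}

Section~\ref{app:upper} proves the upper bounds of Theorem~\ref{thm:main}, and
Section~\ref{app:lower} proves the lower bounds. We take $\sigma_0\le1$ and
$c\le\min\{48^{-d},1/(16M)\}$, and note that $q\le c\sigma$. We use the elementary
bounds
\[
\min\{n,K\}\le\Psi(K,n)\le2K,\qquad \Psi(aK,n)\le a\Psi(K,n)\quad(a\ge1).
\]

\section{Archives Stored in Charts}
\label{app:upper}
\subsection{A mergeable distance sketch}
Fix an integer $m\ge1$. The \emph{anchors} are the integer points on the boundary
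of $[-m,2m]^d$. The \emph{sketch} of a nonempty finite set $U\subset[0,1]^d$ is the
function on anchors
\[
S_U(a)=\min_{u\in U}\bigl\lfloor\|a-mu\|^2\bigr\rfloor .
\]
This is essentially the unweighted profile of~\cite{ztws}. It satisfies
$S_{U\cup U'}=\min\{S_U,S_{U'}\}$.

\begin{lemma}[Size and accuracy]
\label{lem:sketch}
There are $2^{O(m^{d-1})}$ distinct sketches. If $S_U=S_{U'}$, then for every
$u'\in U'$ and $v\in\mathbb R^d$, some $u\in U$ has
$v\cdot(u'-u)\le d\|v\|/m^2$.
\end{lemma}
\begin{proof}
Cover the anchors by $2d(3m+1)^{d-2}$ axis-parallel rows $a_0,\ldots,a_{3m}$. Along
a row, $f(j)=\min_u\|a_j-mu\|^2$ changes by at most $4m-1$ per step, and $f(j)-j^2$
is concave because it is a minimum of affine functions. The increments
$\Delta_j=\lfloor f(j+1)\rfloor-\lfloor f(j)\rfloor$ therefore satisfy
$|\Delta_j|\le4m$ and $\Delta_{j+1}-\Delta_j<4$. So $4j-\Delta_j$ is a strictly
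increasing integer sequence in $[-4m,16m]$, and is determined by its set of values.
Since also $0\le f(0)\le4dm^2$, a row has $2^{O(m)}$ possibilities. This gives the
count.

For accuracy, assume $\|v\|=1$. The ray $mu'+\alpha v$ meets the boundary of
$[-m,2m]^d$ at some $\alpha\ge m$. Rounding that point gives an anchor
$a=mu'+\alpha v+e$ with $\|e\|^2\le d-1$. As $S_U(a)=S_{U'}(a)$, some $u\in U$ has
$\|a-mu\|^2<\|a-mu'\|^2+1$. With $y=m(u'-u)$, this expands to
\[
2\alpha\,v\cdot y<1+\|e\|^2-\|y+e\|^2\le d .
\]
Divide by $2\alpha m\ge m^2$.
\end{proof}

\subsection{The encoder and its error}
\begin{proposition}[Chart code]
\label{prop:code}
Let $0<h<\gamma$, let $m\ge1$ be an integer, and put $K=(2^H/h)^d$. Suppose that
$Jh\le q/8$, or that $s>1$ and $Jdh/m^2+Mh^s\le q/8$. Then
\[
\Bdet\lesssim\Psi(K,n)+\min\{n,K\}\,m^{d-1}.
\]
\end{proposition}
\begin{proof}
\emph{Charts.} An \emph{$L$-chart} is a map $\kappa:[0,1]^d\to X$ whose coordinates
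all have the form~\eqref{eq:chart}. Every point of $X$ lies in the image of one. An
assignment sends $L$-charts to $L$-charts, since the form includes the constants
$0,1$ and is preserved by complementation. For even $L$, an expansion sends
$L$-charts to $(L/2)$-charts. Indeed, before clipping, its $j$th coordinate is
\[
\frac{i-b_jL/2+\epsilon u_k}{L/2}.
\]
The numerator stays between two consecutive integers, so clipping it to $[0,L/2]$
either leaves it unchanged or makes it identically $0$ or $L/2$.

When $r$ expansions remain, we use $L=2^r\lceil\sqrt d/h\rceil$. There are then
$K'\le(3d(L+1))^d\lesssim K$ charts. Each is $h$-Lipschitz, and its image has
diameter at most $h$.

\emph{Updates.} We maintain a decomposition $V=\bigcup_\kappa\kappa(U_\kappa)$ and
store only the pairs $(\kappa,S_{U_\kappa})$ with $U_\kappa\ne\varnothing$. To
insert $x$, write $x=\kappa(u)$ by a fixed rule and add $u$ to $U_\kappa$. To apply
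$A$, rename each $\kappa$ as $A\circ\kappa$ and unite the sets that receive the same
name. On the stored sketches, both updates are pointwise minima.

\emph{Bits.} At most $n$ charts are in use. Naming them takes at most
$\lceil n\log_2(eK'/n)\rceil$ bits if $n\le K'$, and $K'$ bits otherwise. Both are
$O(\Psi(K,n))$. By Lemma~\ref{lem:sketch}, each chart in use adds $O(m^{d-1})$ bits.

\emph{Readout.} Choose any finite sets $U'_\kappa$ with the stored sketches, put
$V'=\bigcup_\kappa\kappa(U'_\kappa)$, and return a minimizer $y'$ of
$\rho(V',\cdot)$ on $C$. The image of a chart in use meets $V$ and has diameter less
than $\gamma$. By stability it lies inside $C$ or misses $C$. In particular,
$V'\cap C\ne\varnothing$. We claim that
\begin{equation}
|\rho(V,y)-\rho(V',y)|\le q/8\qquad\text{for all }y\in C.
\label{eq:radii}
\end{equation}
Let $x=\kappa(u')$, with $u'\in U'_\kappa$, and frame $j$ attain $\rho(V',y)$. Take
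$\omega$ of length $P_j^{-1/2}$ in the direction of $G_j(x)-G_j(y)$, or in any
direction if this vector vanishes, and set
\[
f(z)=\omega\cdot\bigl(G_j(z)-G_j(y)\bigr).
\]
Then $f(x)=\rho(V',y)$. Since $\|\omega\|_1\le1$, $f$ obeys the same regularity
bounds as a pixel. For every $u\in U_\kappa$ we have $\kappa(u)\in V\cap C$, so
Cauchy--Schwarz gives
\[
\rho(V,y)\ge f(\kappa(u))\ge f(x)-Jh .
\]
If $s>1$, choose $u$ by Lemma~\ref{lem:sketch} with $v=\nabla(f\circ\kappa)(u')$,
whose norm is at most $Jh$. Taylor's formula gives the alternative bound
\[
f(\kappa(u))\ge f(x)-v\cdot(u'-u)-Mh^s\ge f(x)-Jdh/m^2-Mh^s .
\]
Under either hypothesis, $\rho(V,y)\ge\rho(V',y)-q/8$. Exchanging the roles of
$U_\kappa$ and $U'_\kappa$ proves Eq.~\eqref{eq:radii}.

Apply Eq.~\eqref{eq:radii} at $y'$ and at a minimizer of $\rho(V,\cdot)$. It gives
$\rho(V,y')\le r_C+q/4$, so the excess is at most $\sigma q/2+q^2/16\le\delta$.
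\end{proof}

\subsection{Choosing the resolution}
For Eq.~\eqref{eq:sparse}, take $h=\min\{\gamma/2,q/(8J)\}$ and $m=1$. Then
$K\asymp2^{dH}\max\{\gamma^{-1},q^{-1}\}^d$, and the cost is $O(\Psi(K,n))$.

For Eq.~\eqref{eq:upper}, take $h=\gamma/2$ and
$m=\lceil\sqrt{8Jd\gamma/q}\,\rceil$. Then $Jdh/m^2\le q/16$ and
$Mh^s\le Mc^sq\le q/16$, while $K\asymp N$ and $m^{d-1}\asymp W_d$. Since
$\Psi(N,n)\le2N$, this also gives the upper bound in Eq.~\eqref{eq:dense}.

\section{Information Recovered by Halfspace Tests}
\label{app:lower}
Fix a randomized $B$-bit encoder with expected excess at most $\delta$, and let
$\mathsf R$ denote all of its coins.

\subsection{One query and its excess}
Put $\tau=\lfloor H/2\rfloor$ and let $p$ be the largest integer with
$4^{\tau-p}\ge6\gamma$. Then
\begin{equation}
p\ge\tau,\qquad 48^{-d}N\le4^{dp}\le N.
\label{eq:depth}
\end{equation}
A \emph{level-$k$ cell} is a cube $Q=4^{-k}(i+[0,1]^d)$ with
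$i\in\{0,\ldots,4^k-1\}^d$. Its local coordinates are $u=4^kx-i$, and its
\emph{core} is the part with $u\in[1/3,2/3]^d$. A finite set $Y\subset X$ is
\emph{$k$-centered} if each of its points, other than the origin, lies in a
level-$k$ core. Write $Y_Q$ for the points of $Y$ in the core of $Q$, in local
coordinates.

Let $D=\lambda\gamma/q$, where $\lambda\in(0,1]$ is a constant fixed in the next
proof. A \emph{test} is an affine function $\phi$ that has $\|\nabla\phi\|\le D$ and
takes the value $1$ somewhere in $[0,1]^d$. The constant $1$ is always a test.

\begin{lemma}[Halfspace test]
\label{lem:test}
Let $0\le k\le p$. Suppose the encoder has received a $k$-centered set $Y$ through
at most $n-2$ insertions, with identity actions. Given its state, clock and coins, a
level-$k$ cell $Q$ and a test $\phi$, one can distinguish the cases
\[
\text{\rm(0)}\ \ \phi\le0\text{ on all of }Y_Q,\qquad\qquad
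\text{\rm(1)}\ \ \phi\ge1\text{ at some point of }Y_Q
\]
with error probability at most $1/4$. Case {\rm(0)} includes $Y_Q=\varnothing$.
\end{lemma}
\begin{proof}
We continue the stream and ask one query. Both depend only on $Q$ and $\phi$.

\emph{Actions.} Let $a=\min\{k,\tau\}$. Apply the $2a\le H$ expansions that spell the
binary address of the level-$a$ cell containing $Q$. They compose to
$x\mapsto[4^ax-b]$ for a nonnegative integer vector $b$. This maps $Q$, without
clipping, onto a grid cube $Q'$ of side $w=4^{a-k}\ge6\gamma$. Every archived
coordinate now belongs to
\begin{equation}
\{0,1\}\cup w\bigl(\mathbb Z+[1/3,2/3]\bigr).
\label{eq:positions}
\end{equation}
Clipped points lie on the boundary of $X$. Hence the archived points interior to
$Q'$ are exactly $Y_Q$, read in the local coordinates of $Q'$.

The core of $Q'$ has side at most $1/3$, so it lies in $\{x_1\ge1/3\}$ or in
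$\{x_1\le2/3\}$. Assume the former; otherwise mirror the rest of the construction in
$x_1=1/2$. Insert the two corners $0$ and $e_2=(0,1,0,\ldots,0)$.

\emph{Correction.} Let $C$ be the union of the slab $\{x\in X:x_1\le w/6\}$ and the
part of $Q'$ with local coordinates in $[1/6,5/6]^d$. Membership is decided by
comparing coordinates with thresholds in $w(\mathbb Z\pm1/6)$. These are at distance
at least $w/6\ge\gamma$ from the set~\eqref{eq:positions}, so $C$ is
$\gamma$-stable. The survivors are the copy of $Y_Q$ and some points of the face
$x_1=0$, among them $0$ and $e_2$.

\emph{Renderer.} Let $g$ be the affine function on $X$ that equals $16q\phi$ in the
local coordinates of $Q'$. Then
\[
\|\nabla g\|\le16qD/w\le3\lambda,\qquad
|g|\le16q+16\sqrt d\,\lambda\gamma\le\sigma\quad\text{on }Q'.
\]
Fix a smooth function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1/3,1]$, and request
the single pixel
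\begin{equation}
G(x)=\tfrac12+\chi(x_1)\,g(x)-\sigma\bigl(1-\chi(x_1)\bigr)x_2 .
\end{equation}
On $X$ we have $|g|\le\sigma+3\sqrt d\,\lambda$, so $G-\frac12$ and its first two
derivatives are $O_d(\lambda+\sigma)$. Choosing $\lambda$ and $\sigma_0$ small in
terms of $d,J,M$ therefore makes $G$ a valid renderer for every $s\in[1,2]$.

\emph{Excess.} The function $G-\frac12$ equals $-\sigma x_2$ on the face $x_1=0$ and
equals $g$ on the core of $Q'$. Its least value on the survivors is thus $-\sigma$,
and its greatest is
\[
\beta=\max\bigl(\{0\}\cup16q\,\phi(Y_Q)\bigr)\in[0,\sigma].
\]
The midpoint $\mu=(\beta-\sigma)/2$ is attained on the segment $[0,e_2]\subset C$.
So $r_C=(\beta+\sigma)/2\in[\sigma/2,\sigma]$, and the query is admissible. An answer
$y$ with $z=G(y)-\frac12$ has excess
\[
(r_C+|z-\mu|)^2-r_C^2\ge\sigma|z-\mu| .
\]
Consequently $\widehat\beta=2z+\sigma$ satisfies
$\mathbb E|\widehat\beta-\beta|\le2\delta/\sigma=2q$. We have $\beta=0$ in case~(0)
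and $\beta\ge16q$ in case~(1). By Markov's inequality, comparing $\widehat\beta$ with
$8q$ errs with probability at most $1/4$.
\end{proof}

\subsection{The two randomized lower bounds}
Each construction below encodes $b$ fair bits $Z_1,\ldots,Z_b$, independent of each
other and of $\mathsf R$, in a stream of fixed length with one insertion per step.
Let $\mathsf S$ be the resulting state. We recover each $Z_i$ by
Lemma~\ref{lem:test}, choosing the cell and test from $i$ and $Z_{<i}$ alone. Write
$\mathsf H$ for entropy and $h_2$ for binary entropy. The chain rule and Fano's
inequality then give the usual augmented-indexing bound
\begin{equation}
B\ge I(Z;\mathsf S\mid\mathsf R)
=\sum_{i=1}^b\bigl[1-\mathsf H(Z_i\mid\mathsf S,\mathsf R,Z_{<i})\bigr]
\ge b\,[1-h_2(1/4)]\ge b/6 .
\label{eq:info}
\end{equation}

\paragraph{Sparse archives.}
Let $3\le n\le cN$ and $K=2^{dH}\max\{\gamma^{-1},q^{-1}\}^d$. Take the largest
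integers $k$ and $\ell$ with
\[
4^{dk}\le n-2,\qquad 4^{\ell-p}\le\max\{1,D/2\}.
\]
By Eq.~\eqref{eq:depth}, $0\le k<p\le\ell$, $4^{dk}\asymp n$ and $4^{d\ell}\asymp K$.
In the level-$k$ cell with index $i$, insert the single point
\[
y_i=4^{-k}i+\Bigl(\sum_{j=k+1}^{\ell}(1+Z_{i,j})4^{-j}+\tfrac12\,4^{-\ell}\Bigr)\mathbf 1 ,
\]
where $\mathbf 1=(1,\ldots,1)$. For $k\le j\le\ell$, the coordinates of $4^jy_i$ share
a fractional part $\xi_j$. Since $\xi_\ell=1/2$ and $\xi_{j-1}=(1+Z_{i,j}+\xi_j)/4$,
every $\xi_j$ lies in $[1/3,2/3]$. The set $Y=\{y_i\}$ is therefore $j$-centered at
all of these levels.

Order the bits lexicographically, and read $Z_{i,j}$ as follows.
\begin{itemize}
\item If $j\le p$, let $Q$ be the level-$j$ cell that would contain $y_i$ if
$Z_{i,j}=1$. The earlier bits determine it. The set $Y_Q$ is nonempty exactly when
$Z_{i,j}=1$, so use $\phi\equiv1$.
\item If $j>p$, the earlier bits determine the level-$p$ cell $Q$ containing $y_i$.
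The only point of $Y_Q$ has first coordinate $\theta+4^{p-j}(1+Z_{i,j}+\xi_j)$, where
$\theta$ is also determined by the earlier bits. Use
\[
\phi(u)=\tfrac32\bigl(4^{j-p}(u_1-\theta)-\tfrac53\bigr).
\]
Its value at that point is $\frac32(Z_{i,j}+\xi_j-\frac23)$, which is at most $0$ if
$Z_{i,j}=0$ and at least $1$ if $Z_{i,j}=1$. It takes the value $1$ between these two
positions. Its slope is at most $\frac32\,4^{\ell-p}\le D$, because here $\ell>p$.
\end{itemize}
Since $\ell-k\ge1$ and $4^{d(\ell-k)}\asymp K/n$, Eq.~\eqref{eq:info} yields
\[
B\ge4^{dk}(\ell-k)/6\gtrsim n\log_2(1+K/n).
\]
This is the lower bound in Eq.~\eqref{eq:sparse}.

\paragraph{Dense archives.}
Put $m=\max\{1,\lfloor\sqrt{D/(9d)}\rfloor\}$, so that $m^{d-1}\asymp W_d$. For
$z\in\{0,\ldots,m-1\}^{d-1}$, define
\[
u_z=\tfrac13\mathbf 1+\tfrac13\Bigl(\frac zm,\frac{\|z\|^2}{dm^2}\Bigr)\in[1/3,2/3]^d,
\qquad
\phi_z(u)=1-\|z\|^2+2m\sum_{j<d}z_j(3u_j-1)-dm^2(3u_d-1).
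\]
Then $\phi_z(u_{z'})=1-\|z-z'\|^2$, which equals $1$ for $z'=z$ and is at most $0$
otherwise. If $m\ge2$, then $\|\nabla\phi_z\|\le6m\|z\|+3dm^2\le9dm^2\le D$, so
$\phi_z$ is a test. If $m=1$, there is only one $z$, and we replace $\phi_z$ by the
constant $1$.

Take one bit $Z_{Q,z}$ for each level-$p$ cell $Q$ and each $z$. If it is $1$, insert
the point of $Q$ with local coordinates $u_z$; otherwise insert the origin. The
resulting set is $p$-centered. It uses $4^{dp}m^{d-1}\asymp NW_d$ insertions, which is
at most $n-2$ when $n\ge C_0NW_d$ and $C_0$ is large. The cell $Q$ and the test
$\phi_z$ read $Z_{Q,z}$, so Eq.~\eqref{eq:info} gives $B\gtrsim NW_d$. This is the
lower bound in Eq.~\eqref{eq:dense}, and Theorem~\ref{thm:main} is proved. \qed

\end{document}
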